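\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Nc{\mathcal{N}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}

\title{Optimal Harvesting with Delayed Renewal:\\ an Elementary Proof of the Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite horizon model of Kharroubi, Lim and Ly Vath, in which a resource with stochastic logistic dynamics is harvested at a positive fixed cost and is renewed, with delay, at deterministic dates. Their main theorem states that the value function is continuous between renewal dates and is the only viscosity solution, in a class of quartic growth, of a system of quasi-variational inequalities. We give a short and self-contained proof. We restrict harvesting to dyadic time grids and compare every subsolution and supersolution with the resulting functions through one linear maximum principle. No doubling of variables, Crandall--Ishii lemma or measurable selection theorem is used, and the dynamic programming principle comes out as a consequence. The statement is the original one, up to misprints and endpoint conventions in the definition of a solution, and a term that the growth bound needs when pending orders are unbounded.
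\end{abstract}

\noindent\textbf{Key words:} impulse control, optimal harvesting, execution delay, state constraint, viscosity solution, maximum principle.

\medskip
\noindent\textbf{MSC Classification (2020):} 93E20, 49L20, 49L25, 92D25.

\section{Introduction}

The owner of a forest or of a fish stock has two kinds of decisions to take. A harvest acts at once, but it cannot exceed the available stock. A renewal is paid for now and bears fruit only later. Kharroubi, Lim and Ly Vath \cite{KLL} combined these features in an impulse control problem for a logistic diffusion with random prices. Their model joins execution delay, studied in \cite{BP,OS}, with a state constraint, studied for impulse control in \cite{LMP}; a related model appears in \cite{GKL}. Their main result \cite[Theorem 3.2]{KLL} characterizes the value function as the unique viscosity solution of a system of quasi-variational inequalities under a quartic growth condition. It also gives continuity between renewal dates, up to the boundary where the stock vanishes.

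The proof in \cite{KLL} follows the usual route. A dynamic programming principle is derived from a measurable selection theorem. The viscosity property is then obtained by separate arguments at zero stock and at the renewal dates, and by reference to \cite{LMP} in the interior. Uniqueness and continuity come from doubling the variables and applying the Crandall--Ishii lemma \cite{CIL}. The general theory of Seydel \cite{Sey} has the same architecture. The approach through superharmonic functions \cite{Chr,BCS} is an alternative to its first part, but the viscosity characterization in \cite{BCS} takes the comparison principle as an assumption. We know of no other proof of the theorem of \cite{KLL}.

In this paper we prove the theorem with none of these tools. Between two renewal dates, let $V_j$ be the value obtained when harvesting is allowed only on the $j$-th dyadic grid. It is defined by a finite recursion, it solves a \emph{linear} equation between grid points, and it increases to a limit $V$. The linear maximum principle, applied cell by cell, puts every supersolution above $V$. The main point is that the same principle puts every subsolution below $V$. Indeed, the fixed cost creates a strict gap between the obstacle of the subsolution and a perturbation of $V$. By compactness, this gap is still there when $V$ is replaced by some $V_j$, and the obstacle then plays no role in the comparison. Applying this to the upper envelope of $V$ shows that $V$ is continuous. A verification argument identifies $V$ with the value function and yields the dynamic programming principle as well. The boundary of the constraint is handled by one identity, \eqref{zero} below. Apart from calculus and the Markov property of Brownian motion, we only need It\^o's formula and optional sampling.

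Several ingredients are borrowed. Comparing a viscosity solution directly with the value function goes back to Lions \cite{Lio}. The closest argument that we know is that of Dai and Menoukeu-Pamen \cite{DM}, who treat optimal stopping of Feller processes by comparison with penalized approximations; there the obstacle is a given bounded function. Monotone limits along time partitions are due to Nisio \cite{Nis}, see also \cite{NR}. Convex combination with a strict supersolution is a standard device in impulse control \cite{Ish,Sey}, and our strict supersolution is a modification of the one in \cite{KLL}. The passage to the upper envelope is modelled on Perron's method \cite[Section 4]{CIL} and on \cite{BS}, and the supermartingale half of the verification is as in \cite{Chr,BCS}. What we add is the reduction of the nonlocal comparison to the linear one (Proposition \ref{sub}), and the resulting proof of the whole theorem.

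The plan is the following. Section \ref{sec2} recalls the model. Section \ref{sec3} states the results and relates them precisely to those of \cite{KLL}. All the proofs are in Section \ref{sec4}.

\section{Problem formulation}\label{sec2}

\subsection{The control problem}

Let $B$ and $W$ be independent real Brownian motions and $(\Fc_t)$ their augmented filtration. Fix $T>0$, integers $n\geq1$ and $m\geq0$, and set $t_k=kT/n$. The constants $\eta,\lambda,\gamma,\mu,\sigma,\rho,\varsigma,c_1,c_2,c_3,K$ are positive, $g_0\geq0$, and $g:\R_+\to\R_+$ is nondecreasing and Lipschitz. These are the assumptions of \cite{KLL}, and they hold throughout.

Between interventions the wealth $X$ is constant, while the stock $R$, the selling price $P$ and the renewal price $Q$ follow
\begin{equation}\label{free}
dR=\eta R(\lambda-R)\,ds+\gamma R\,dB,\qquad dP=\mu P\,ds+\sigma P\,dW,\qquad dQ=\rho Q\,ds+\varsigma Q\,dW .
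\end{equation}
A harvest of size $a$ lowers the stock by $a$ and earns $(P-c_1)a-c_2$. At each date $t_i$, $1\leq i\leq n$, the stock rises by $g_0$ and an order $e_i\in[0,K]$ is placed. This order costs $(Q+c_3)e_i$ and adds $g(e_i)$ to the stock at time $t_{i+m}$.

\subsection{Value function with pending orders}

The orders pending just after $t_k$ form a vector $d=(e_i)_{i\in I_k}$, where $I_k=\{i:(k-m)^+<i\leq k\}$. We let their sizes range over a set $O$, which may be either $[0,K]$ or $\R_+$. The state is
\[
y=(x,r,p,q,d)\in E_k:=\R\times\R_+\times(0,\infty)^2\times O^{I_k},
\]
and the domain $\Dc$ is the union of the sets $\Dc_k=[t_k,t_{k+1})\times E_k$, $0\leq k<n$, and $\Dc_n=\{T\}\times E_n$. A harvest $a\in[0,r]$, and an order $e\in[0,K]$ at time $t_k$, move the state to
\begin{align*}
\Gamma^c(y,a)&=\big(x+(p-c_1)a-c_2,\ r-a,\ p,\ q,\ d\big),\\
\Gamma^k(y,e)&=\big(x-(q+c_3)e,\ r+g_0+g(e_{k-m})\1_{k>m},\ p,\ q,\ (e_i)_{i\in I_k}\big),\qquad e_k:=e .
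\end{align*}
The map $\Gamma^k(\cdot,e)$ sends $E_{k-1}$ into $E_k$.

A strategy $\alpha$ started at $(t,y)\in\Dc_k$ consists of $\Fc_{t_i}$-measurable orders $\xi_i\in[0,K]$ for $k<i\leq n$, a finite or infinite sequence of stopping times $t<\tau_1\leq\tau_2\leq\cdots$, and $\Fc_{\tau_l}$-measurable harvests $\zeta_l\geq0$. Harvests after $T$ have no effect. With $\xi_i=e_i$ for $i\in I_k$, the controlled stock and wealth are
\begin{align}
R_s&=r+\int_t^s\eta R_u(\lambda-R_u)\,du+\int_t^s\gamma R_u\,dB_u-\sum_{\tau_l\leq s}\zeta_l+\sum_{t<t_i\leq s}\big(g_0+g(\xi_{i-m})\1_{i>m}\big),\label{dynR}\\
X_s&=x+\sum_{\tau_l\leq s}\big[(P_{\tau_l}-c_1)\zeta_l-c_2\big]-\sum_{t<t_i\leq s}(Q_{t_i}+c_3)\xi_i ,\label{dynX}
\end{align}
where $(P_t,Q_t)=(p,q)$. We write $Y^\alpha_s$ for $(X_s,R_s,P_s,Q_s)$ together with the orders pending at time $s$. The strategy belongs to the admissible set $\Ac_{t,y}$ if $R\geq0$ on $[t,T]$ and $\E[X_T^-]<\infty$. It belongs to $\hat\Ac_{t,y}$ if, in addition, each of its harvests earns a nonnegative amount. The value function is
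\[
v(t,y)=\sup_{\alpha\in\Ac_{t,y}}\E\big[L(Y_T^\alpha)\big],\qquad L(y)=x+\big((p-c_1)r-c_2\big)^+ .
\]

\section{PDE characterization}\label{sec3}

\subsection{Viscosity properties and uniqueness}

We abbreviate $w(t,\cdot)$ to $w(t)$. The operators of the problem are
\[
\Hc f(y)=\sup_{0\leq a\leq r}f(\Gamma^c(y,a)),\qquad \Nc^kf(y)=\sup_{0\leq e\leq K}f(\Gamma^k(y,e)),
\]
\[
\Lc=\partial_t+\eta r(\lambda-r)\partial_r+\mu p\,\partial_p+\rho q\,\partial_q+\tfrac12\big(\gamma^2r^2\partial^2_{rr}+\sigma^2p^2\partial^2_{pp}+2\sigma\varsigma pq\,\partial^2_{pq}+\varsigma^2q^2\partial^2_{qq}\big).
\]
The system to be solved is, for $0\leq k<n$ and with $w(T)=L$,
\begin{align}
-\Lc w&=0&&\text{on }\Dc_k\cap\{r=0\},\label{E1}\\
\min\{-\Lc w,\ w-\Hc w\}&=0&&\text{on }\Dc_k\cap\{r>0\},\label{E2}\\
w(t_{k+1}^-)&=\max\big\{\Nc^{k+1}w(t_{k+1}),\ \Hc\Nc^{k+1}w(t_{k+1})\big\}&&\text{on }E_k.\label{E3}
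\end{align}
This is (3.16)--(3.20) in \cite{KLL}, where $\Nc^k$ is called $\Nc_1$ or $\Nc_2$, and $\Hc\Nc^k$ is called $\bar\Nc_1$ or $\bar\Nc_2$.

For $k<n$, let $w^*$ and $w_*$ be the upper and lower semicontinuous (u.s.c.\ and l.s.c.) envelopes of $w|_{\Dc_k}$ on $\bar\Dc_k:=[t_k,t_{k+1}]\times E_k$. Their values at the right endpoint are written $w^*(t_{k+1}^-)$ and $w_*(t_{k+1}^-)$. We set $w^*(T)=w_*(T)=L$.

\begin{Definition}\label{def}
A locally bounded function $w$ on $\Dc$ with $w(T)=L$ is a viscosity subsolution of \eqref{E1}--\eqref{E3} if the following holds for every $k<n$.
\begin{itemize}
\item[(i)] Let $\varphi\in C^{1,2}(\Dc_k)$. At any point where $w^*-\varphi$ attains its maximum over $\Dc_k$, one has $-\Lc\varphi\leq0$ if $r=0$, and $\min\{-\Lc\varphi,\,w^*-\Hc w^*\}\leq0$ if $r>0$.
\item[(ii)] The function $w^*$ satisfies \eqref{E3} with $\leq$ in place of $=$.
\end{itemize}
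Supersolutions are defined with $w_*$, minima and the reverse inequalities. A viscosity solution is both a subsolution and a supersolution.
\end{Definition}

Growth is measured with the two weights
\[
\chi(y)=p\Big(1+r+\sum_{i\in I_k}g(e_i)\Big),\qquad \Lambda(y)=1+r^4+p^4+q^4+|d|^4,\qquad y\in E_k .
\]
The letter $C$ denotes constants that may change from line to line. Since $g$ is Lipschitz, $\chi\leq C\Lambda$.

\begin{Theorem}[Viscosity characterization]\label{main}
The value function $v$ satisfies $x\leq v\leq x+C\chi$ and is continuous on each $\Dc_k$. It is the unique viscosity solution of \eqref{E1}--\eqref{E3} among the functions $w$ such that, for some $C$,
\begin{equation}\label{growth}
x\leq w\leq x+C\Lambda\quad\text{on }\Dc .
\end{equation}
\end{Theorem}

\begin{Remark}
This is \cite[Theorem 3.2]{KLL}. In particular, the competitors $w$ are not assumed to be continuous, monotone, or affine in $x$. We depart from the printed text on three points.

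(a) In \cite[Definition 3.1(iii)]{KLL} the subsolution inequality at $T^-$ is printed with $w_*$, and the left envelopes are printed with $d$ under a limit in $d'$. We read $w^*$ and $d'$, as the proofs there do.

(b) That definition lists a condition at $t_0^-$, where no left limit is defined, and it leaves $w(T)$ free. We drop this condition and normalize $w(T)=L$.

(c) The growth condition (3.15) of \cite{KLL} is \eqref{growth} without the term $|d|^4$, although this term is present in the comparison result there. For $O=[0,K]$, which covers all the orders that can be placed, the two conditions are the same. For $O=\R_+$ our uniqueness class is the larger one, and $v$ satisfies (3.15) if $g$ is bounded. If $O=\R_+$, $g$ is unbounded and $1\leq m<n$, a term in $d$ cannot be avoided, because \eqref{E3} gives $v(T^-,y)\geq x+(p-c_1)g(e_{n-m})-c_2$ for $p>c_1$.
\end{Remark}

\subsection{Dynamic programming principle}

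The next statement is \cite[Theorem 3.1]{KLL}. We do not use it to prove Theorem \ref{main}.

\begin{Theorem}\label{dpp}
Let $(t,y)\in\Dc$. For every $\alpha\in\hat\Ac_{t,y}$ and every stopping time $\vartheta$ with values in $[t,T]$, one has $v(t,y)\geq\E[v(\vartheta,Y^\alpha_\vartheta)]$. For every $\eps>0$ there is $\alpha\in\hat\Ac_{t,y}$ such that $v(t,y)-\eps\leq\E[v(\vartheta,Y^\alpha_\vartheta)]$ for all such $\vartheta$.
\end{Theorem}

The proofs of both theorems are completed in Section \ref{verif}.

\section{Proof of the main results}\label{sec4}

It is convenient to subtract the wealth $x$ from all functions. As $\Lc x=0$, this only replaces $\Hc$ and $\Nc^k$ by
\[
Hf(y)=\sup_{0\leq a\leq r}\big\{f(\Gamma^c(y,a))+(p-c_1)a-c_2\big\},\qquad
N^kf(y)=\sup_{0\leq e\leq K}\big\{f(\Gamma^k(y,e))-(q+c_3)e\big\}.
\]
We also set $Mf=\max\{f,Hf\}$. The operator $H$ is monotone and convex, and it commutes with the addition of constants. It preserves upper bounds of the form $C\Lambda$. It preserves upper and lower semicontinuity, as one sees by writing $a=ra'$ with $a'\in[0,1]$. If $f$ does not depend on $x$, then neither does $Hf$, and
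\begin{equation}\label{zero}
Hf=f-c_2\quad\text{on }\{r=0\}.
\end{equation}
Let $\Gc_k$ be the set of continuous functions $G$ on $E_k$ which do not depend on $x$ and satisfy
\[
HG\leq G,\qquad 0\leq G\leq A\chi\quad\text{for some }A\geq1 .
\]
In Sections \ref{linear}--\ref{period} we fix $k<n$ and $G\in\Gc_k$, and we write $b=t_{k+1}$. Neighbourhoods and boundaries are relative to $\bar\Dc_k$, so points with $r=0$ or $t=t_k$ are treated like all others.

\subsection{A linear maximum principle}\label{linear}

Test functions $\varphi$ need only be $C^{1,2}$ near the point considered, and local extrema may replace global ones. Indeed, suppose that $u\leq C\Lambda$ and that $u-\varphi$ has a local maximum, equal to $0$. For a smooth cutoff $\pi$ with small support and equal to $1$ near the point, the function
\begin{equation}\label{cut}
\pi\varphi+(1-\pi)C\Lambda
\end{equation}
coincides with $\varphi$ near the point and lies above $u$ everywhere.

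With $\Ec_h=e^{(\eta\lambda-\gamma^2/2)h+\gamma B_h}$, the uncontrolled motion \eqref{free} started at $y$ is
\begin{equation}\label{flow}
Y^y_h=\Big(x,\ \frac{r\Ec_h}{1+\eta r\int_0^h\Ec_u\,du},\ pe^{(\mu-\sigma^2/2)h+\sigma W_h},\ qe^{(\rho-\varsigma^2/2)h+\varsigma W_h},\ d\Big).
\end{equation}
It leaves both $\{r=0\}$ and $\{r>0\}$ invariant. Let $S_hf(y)=\E[f(Y^y_h)]$ be its semigroup, and let $\Cc$ be the set of continuous functions $f$ on $E_k$ with $|f|\leq C\Lambda$ for some $C$.

\begin{Lemma}\label{semi}
(i) If $f\in\Cc$, then $(h,y)\mapsto S_hf(y)$ is continuous.

\noindent(ii) Let $u$ be Borel with $|u|\leq C\Lambda$, and let $u-\varphi$ have a local maximum at $(t,y)\in\Dc_k$. If $u(t,y)\leq S_h[u(t+h)](y)$ for all small $h>0$, then $\Lc\varphi(t,y)\geq0$.

\noindent(iii) If $f$ is smooth with compact support in $E_k$, then $F(t)=S_{s-t}f$ is $C^{1,2}$ and satisfies $\Lc F=0$ for $t_k\leq t<s\leq b$.
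\end{Lemma}

\begin{proof}
(i) This follows from \eqref{flow} by dominated convergence.

(ii) Normalize the maximum to $0$ and replace $\varphi$ by \eqref{cut}. Then $0\leq h^{-1}\E[\varphi(t+h,Y_h^y)-\varphi(t,y)]$, and the right side tends to $\Lc\varphi(t,y)$ by It\^o's formula.

(iii) The first two derivatives of \eqref{flow} in $y$ are bounded, uniformly in $y$ and $h\leq T$, by a random variable with moments of all orders. So we may differentiate twice under the expectation, and the derivatives are continuous in $(h,y)$. It\^o's formula gives $\partial_hS_hf=S_h\Lc f$, which is continuous by (i). Hence $F$ is $C^{1,2}$. Since $F(t)=S_hF(t+h)$ for small $h$, part (ii) applied to $\pm F$ (extended by $f$ after time $s$) gives $\Lc F=0$.
\end{proof}

\begin{Lemma}\label{lyap}
There is a smooth function $\psi\geq1$ on $\bar\Dc_k$ such that $\{\psi\leq C\Lambda\}$ is compact for every $C$, and
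\[
\psi(b)\geq G,\qquad H\psi\leq\psi-c_2/2,\qquad \Lc\psi<0,\qquad S_{s-t}\psi(s)\leq\psi(t)\quad(t\leq s).
\]
\end{Lemma}

\begin{proof}
Take
\[
\psi=C_1+\tfrac12\sqrt{1+x^2}+e^{C_2(T-t)}\Big(1+2pr+r^6+p^6+q^6+|d|^6+\frac1p+\frac1q\Big).
\]
The inequality $\psi\leq C\Lambda$ bounds $r,p,q,|d|$, and then $|x|,1/p,1/q$, which gives compactness. For $C_1$ large, $\psi(b)\geq G$. The slope of $x+\frac12\sqrt{1+x^2}$ lies in $[\frac12,\frac32]$, so a harvest $a$ raises this function by at most $\frac32pa-\frac12c_2$. It lowers the last term of $\psi$ by at least $2pa$. Thus $H\psi\leq\psi-c_2/2$. Each term $f$ in the bracket satisfies $\Lc f\leq Cf$, so $\Lc\psi<0$ for $C_2$ large. The last property follows by It\^o's formula and Fatou's lemma.
\end{proof}

The following lemma is our only comparison tool.

\begin{Lemma}[Maximum principle]\label{MP}
Let $u,\Theta\leq C\Lambda$ be u.s.c.\ on $\bar\Dc_k$, where $\Theta\equiv-\infty$ is allowed. Assume that $\Lc\varphi\geq0$ whenever $u-\varphi$ has a local maximum at a point of $\Dc_k$ where $u>\Theta$. Let $t_k\leq s'<s\leq b$, $f\in\Cc$, $\eps\geq0$, and
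\[
\Phi(t)=S_{s-t}f+\eps\psi(t).
\]
If $u(s)\leq\Phi(s)$, and $\Theta\leq\Phi$ on $[s',s]\times E_k$, then $u\leq\Phi$ on $[s',s]\times E_k$.
\end{Lemma}

\begin{proof}
Let $\kappa>0$. Since $|f|\leq\kappa\psi(s)$ outside a compact set, there is a smooth compactly supported $f_\kappa$ with $|f-f_\kappa|\leq\kappa\psi(s)$. For $\ell\geq0$, define on $[t_k,s]\times E_k$
\[
\varphi(t)=S_{s-t}f_\kappa+(\eps+2\kappa)\psi(t)+\ell\,\big((s'-t)^+\big)^2 .
\]
By the two previous lemmas, $\Lc\varphi<0$ for $t<s$, and $\Phi<\varphi\leq\Phi+3\kappa\psi$ for $t\geq s'$. As $\varphi\geq2\kappa\psi-\sup|f_\kappa|$, the sets $\{\Theta\geq\varphi\}$ and $\{u\geq\varphi\}$ are compact. The first one decreases to the empty set as $\ell\uparrow\infty$, so we can fix $\ell$ for which it is empty.

If the second set were not empty, $u-\varphi$ would attain a nonnegative maximum on $[t_k,s]\times E_k$. At a maximum point we would have $t<s$ and $u\geq\varphi>\Theta$, hence $\Lc\varphi\geq0$, which is false. Therefore $u<\varphi\leq\Phi+3\kappa\psi$ for $t\geq s'$. Let $\kappa\downarrow0$.
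\end{proof}

\subsection{Harvesting on a time grid}\label{grid}

For $j\geq0$, let $\Pi_j$ be the grid that divides $[t_k,b]$ into $2^j$ equal cells. Define $V_j$ backwards by
\begin{equation}\label{scheme}
V_j(b)=G,\qquad V_j(t)=S_{s-t}MV_j(s)\quad\text{for }s'\leq t<s,
\end{equation}
where $s'<s$ are consecutive points of $\Pi_j$.

Put $\beta=\mu+\eta\lambda$. By \eqref{flow} and the independence of $B$ and $W$, we have $S_h\chi\leq e^{\beta h}\chi$. Also $H(A\chi)\leq A\chi$ for every $A\geq1$. By induction, $V_j(t)$ and $MV_j(t)$ are continuous, do not depend on $x$, and lie between $0$ and $Ae^{\beta(b-t)}\chi$. By Lemma \ref{semi}(i), $V_j$ is continuous on each $[s',s)\times E_k$ and extends continuously to $t=s$ with the value $MV_j(s)\geq V_j(s)$. Consequently,
\begin{equation}\label{env}
V_j\text{ is l.s.c., and at each point its u.s.c.\ envelope }V_j^*\text{ equals }V_j\text{ or }HV_j .
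\end{equation}

\begin{Lemma}\label{limit}
The sequence $(V_j)$ increases to an l.s.c.\ function $V$ on $\bar\Dc_k$, which does not depend on $x$ and satisfies $V(b)=G$, $0\leq V\leq C\chi$, and
\begin{equation}\label{exc}
HV\leq V,\qquad S_{s-t}V(s)\leq V(t)\quad(t\leq s).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{scheme} and the semigroup property, $V_j(t)\geq S_{s-t}V_j(s)$ for all $t\leq s$, and $V_j(t)\geq S_{s-t}MV_j(s)$ if $t<s\in\Pi_j$. The latter inequality for $V_{j+1}$ gives $V_{j+1}\geq V_j$, by backward induction over the cells of $\Pi_j$. The former passes to the limit by monotone convergence.

It remains to prove $HV(t)\leq V(t)$ for $t<b$. If $i\geq j$ and $t<s\in\Pi_i$, then $V(t)\geq V_i(t)\geq S_{s-t}MV_j(s)$. Let $s\downarrow t$ in $\bigcup_i\Pi_i$. Since $MV_j$ is l.s.c.\ and nonnegative, Fatou's lemma gives $V(t)\geq MV_j(t)$. Now take the supremum over $j$.
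\end{proof}

\subsection{Viscosity properties between two renewal dates}\label{period}

Let $u$ and $w$ be functions on $\bar\Dc_k$, bounded in absolute value by $C\Lambda$.
\begin{itemize}
\item We call $u$ a \emph{$G$-subsolution} if it is u.s.c., $u(b)\leq G$, and $\Lc\varphi\geq0$ whenever $u-\varphi$ has a local maximum at a point of $\Dc_k$ where $u>Hu$.
\item We call $w$ a \emph{$G$-supersolution} if it is l.s.c., $w(b)\geq G$, and at every local minimum point of $w-\varphi$ in $\Dc_k$ one has $\Lc\varphi\leq0$ and, if $r>0$, also $w\geq Hw$.
\end{itemize}

\begin{Proposition}\label{super}
Every $G$-supersolution $w$ satisfies $w\geq V$.
\end{Proposition}

\begin{proof}
We first check that $w\geq Hw$ at every $(t,y)\in\Dc_k$ with $r>0$. Let $(t^\ell,y^\ell)$ minimize $w+\ell\,|\cdot-(t,y)|^2$ on a compact neighbourhood of $(t,y)$. Then $w(t^\ell,y^\ell)\leq w(t,y)$, and $(t^\ell,y^\ell)\to(t,y)$ as $\ell\to\infty$. For large $\ell$ the minimum is a local one, so $Hw(t^\ell,y^\ell)\leq w(t,y)$. The claim follows because $Hw$ is l.s.c.

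Let $s'<s$ be consecutive in $\Pi_j$ and suppose $w(s)\geq V_j(s)$, as is the case for $s=b$. Then $w(s)\geq MV_j(s)$. This follows from $MG=G$ if $s=b$, from \eqref{zero} if $r=0$, and from $w\geq Hw\geq HV_j$ at time $s$ otherwise. Lemma \ref{MP} with $u=-w$, $\Theta=-\infty$, $f=-MV_j(s)$ and $\eps=0$ gives $w\geq V_j$ on $[s',s)\times E_k$. By induction $w\geq V_j$ everywhere, for every $j$.
\end{proof}

\begin{Proposition}\label{sub}
Every $G$-subsolution $u$ satisfies $u\leq V$.
\end{Proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and let $V^\eps=(1-\eps)V+\eps\psi$. By Lemma \ref{lyap}, $\Delta:=\sup(u-V^\eps)$ is finite. It suffices to show that $\Delta\leq0$. Suppose not, and choose $\Delta'\geq0$ with $\Delta-\eps c_2/2<\Delta'<\Delta$. The convexity of $H$ gives
\[
Hu\leq HV^\eps+\Delta\leq V^\eps-\eps c_2/2+\Delta<V^\eps+\Delta' .
\]
The l.s.c.\ functions $\Phi_j=(1-\eps)V_j+\eps\psi+\Delta'$ increase to $V^\eps+\Delta'$, while $Hu$ is u.s.c.\ and at most $C\Lambda$. So the sets $\{Hu\geq\Phi_j\}$ are compact and decrease to the empty set. Fix $j$ such that
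\[
Hu<\Phi_j\quad\text{on }\bar\Dc_k .
\]
Let $s'<s$ be consecutive in $\Pi_j$ and suppose $u(s)\leq\Phi_j(s)$. This holds for $s=b$ because $\psi(b)\geq G$. Apply Lemma \ref{MP} with $\Theta=Hu$ and $f=(1-\eps)MV_j(s)+\Delta'$. The function $\Phi$ of that lemma equals $\Phi_j$ for $s'\leq t<s$, and $\Phi(s)\geq\Phi_j(s)$. Its hypotheses are thus met, and $u\leq\Phi_j$ on $[s',s)\times E_k$. By induction $u\leq\Phi_j\leq V^\eps+\Delta'$ everywhere, which contradicts $\Delta'<\Delta$.
\end{proof}

\begin{Proposition}\label{sol}
The function $V$ is continuous on $\bar\Dc_k$, and $x+V$ solves \eqref{E1}--\eqref{E2} on $\Dc_k$ in the viscosity sense.
\end{Proposition}

\begin{proof}
Let $U$ be the u.s.c.\ envelope of $V$ on $\bar\Dc_k$. The first two steps show that $U$ is a $G$-subsolution.

\smallskip
\noindent 1) \emph{Terminal inequality.} Fix $C$ with $V\leq C\Lambda$. For $\eps\in(0,1)$ let $\Phi(t)=(1-\eps)S_{b-t}G+\eps\psi(t)$. This function is continuous, $\Phi(b)\geq G$, and $H\Phi(b)<\Phi(b)$ by convexity. The compact set $\{\Phi\leq\min(H\Phi,C\Lambda)\}$ therefore misses $\{t=b\}$. Hence there is $t^*\in[t_k,b)$ such that $\min(H\Phi,C\Lambda)<\Phi$ for $t\geq t^*$.

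If $V_j(s)\leq\Phi(s)$ at a grid point $s>t^*$, then $HV_j(s)\leq\min(H\Phi(s),C\Lambda)<\Phi(s)$. So $V_j(t)\leq S_{s-t}\Phi(s)\leq\Phi(t)$ on the cell to the left of $s$. By induction $V_j\leq\Phi$ for $t\geq t^*$, for every $j$. Thus $U(b)\leq\Phi(b)$, and $\eps\downarrow0$ gives $U(b)\leq G$.

\smallskip
\noindent 2) \emph{Differential inequality.} Let $U-\varphi$ have a local maximum at a point of $\Dc_k$ where $U>HU$, and suppose that $\Lc\varphi<0$ there. Adding a constant and a quartic term to $\varphi$, we may assume that the maximum is strict and equal to $0$. By upper semicontinuity, there are a compact neighbourhood $\Bc\subset\Dc_k$ of the point and $\kappa>0$ such that
\[
\Lc\varphi<0\ \text{ and }\ HU\leq\varphi-\kappa\quad\text{on }\Bc,\qquad U\leq\varphi-\kappa\quad\text{on }\partial\Bc .
\]
By the definition of $U$, we have $\max_\Bc(V_j^*-\varphi)>-\kappa$ for some $j$. Let $(t,y)$ be a maximum point. It is not on $\partial\Bc$, since $V_j^*\leq U$. At this point $V_j^*>HU\geq HV_j$, so $V_j^*=V_j$ by \eqref{env}. Hence $V_j-\varphi$ has a local maximum at $(t,y)$. By \eqref{scheme}, $V_j(t)=S_hV_j(t+h)$ for small $h>0$. Lemma \ref{semi}(ii) gives $\Lc\varphi(t,y)\geq0$, a contradiction.

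\smallskip
\noindent 3) \emph{Conclusion.} Proposition \ref{sub} gives $U\leq V$. So $V=U$ is continuous and is a $G$-subsolution. This is the subsolution property for \eqref{E2}. It is also the one for \eqref{E1}, because $V>HV$ on $\{r=0\}$ by \eqref{zero}. The supersolution properties follow from \eqref{exc} and Lemma \ref{semi}(ii) applied to $-V$.
\end{proof}

\subsection{Backward induction over the renewal dates}

\begin{Lemma}\label{stable}
One has $L-x\in\Gc_n$, and $N^k$ maps $\Gc_k$ into $\Gc_{k-1}$ for $1\leq k\leq n$.
\end{Lemma}

\begin{proof}
We have $0\leq L-x\leq pr$ and, for $0\leq a\leq r$,
\[
(p-c_1)a-c_2+\big((p-c_1)(r-a)-c_2\big)^+\leq\big((p-c_1)r-c_2\big)^+ ,
\]
which proves the first claim. Let $f\in\Gc_k$. Then $N^kf$ is continuous, independent of $x$, and nonnegative (take $e=0$). It is at most $C\chi$, since $\chi(\Gamma^k(y,e))=\chi(y)+p(g_0+g(e))$. Finally, a renewal does not lower the stock, and $\Gamma^k(\Gamma^c(y,a),e)=\Gamma^c(\Gamma^k(y,e),a)$ for $a\leq r$. Hence $HN^kf\leq N^kHf\leq N^kf$.
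\end{proof}

Set $V^n(T)=L-x$. For $k=n-1,\dots,0$, let $V^k=\lim_jV^k_j$ be the function of Section \ref{grid} built from
\[
G_k=N^{k+1}V^{k+1}(t_{k+1}).
\]
The recursion is well defined: $G_k\in\Gc_k$ by Lemma \ref{stable}, and then $V^k(t_k)\in\Gc_k$ by Lemma \ref{limit} and Proposition \ref{sol}. Define $\hat v=x+V^k$ on $\Dc_k$, for $0\leq k\leq n$.

\begin{Proposition}\label{pde}
Theorem \ref{main} holds with $\hat v$ in place of $v$.
\end{Proposition}

\begin{proof}
The bounds, the continuity and \eqref{E1}--\eqref{E2} come from Lemma \ref{limit} and Proposition \ref{sol}. Both sides of \eqref{E3} equal $x+G_k$, because $HG_k\leq G_k$.

Let $w$ be a viscosity solution satisfying \eqref{growth}. Suppose that $w=\hat v$ on $\Dc_{k+1}$, as is the case for $k=n-1$. Then the right side of \eqref{E3} equals $x+G_k$ for both $w^*$ and $w_*$. So, on $\bar\Dc_k$, the function $w^*-x$ is a $G_k$-subsolution and $w_*-x$ is a $G_k$-supersolution. Propositions \ref{super} and \ref{sub} give $w^*\leq\hat v\leq w_*$ on $\Dc_k$, and thus $w=\hat v$ there.
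\end{proof}

\subsection{Verification and dynamic programming}\label{verif}

\begin{proof}[Proof of Theorems \ref{main} and \ref{dpp}]
Fix $(t,y)\in\Dc$. We show that $v(t,y)=\hat v(t,y)$.

\smallskip
\noindent 1) \emph{Reduction to $\hat\Ac_{t,y}$.} Let $\alpha\in\Ac_{t,y}$. By \eqref{dynR} and $R_T\geq0$, the total quantity harvested is a.s.\ finite. Since $P$ has bounded paths and $c_2>0$, infinitely many harvests would give $X_T=-\infty$ in \eqref{dynX}. So their number is a.s.\ finite. As in \cite[Proposition 2.1]{KLL}, cancel the harvests that earn a negative amount. This does not lower $X$. It does not lower $R$ either, because \eqref{flow} is increasing in $r$. As $L$ is nondecreasing in $x$ and $r$, the supremum defining $v$ may be taken over $\hat\Ac_{t,y}$.

\smallskip
\noindent 2) \emph{The inequality $v\leq\hat v$.} Let $\alpha\in\hat\Ac_{t,y}$ and let $\vartheta$ be a stopping time in $[t,T]$. List chronologically the renewals, the harvests, and one void event at time $\vartheta$, breaking ties in this order. Continue the list with void events at time $T$. Let $\theta_i$ be the time of the $i$-th event and $Y_{(i)}$ the state just after it, with $(\theta_0,Y_{(0)})=(t,y)$. Since renewals come first and $R\geq0$, no harvest exceeds the stock that precedes it.

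On $\{t_k\leq\theta_i<t_{k+1}\}$ we have $\theta_{i+1}\leq t_{k+1}$, and the state follows the uncontrolled motion until the next event. By \eqref{exc} and the strong Markov property of $(B,W)$, the function $V^k$ evaluated along this motion up to time $t_{k+1}$ is, given $\Fc_{\theta_i}$, a nonnegative supermartingale. It is continuous by Proposition \ref{sol}, so optional sampling applies at $\theta_{i+1}$. The event itself cannot increase the sum of the wealth and this function, because $HV^k\leq V^k$ for all $k\leq n$ and $V^k(t_{k+1})=N^{k+1}V^{k+1}(t_{k+1})$ for $k<n$.

Hence $\hat v(\theta_i,Y_{(i)})$ is a supermartingale for the filtration $(\Fc_{\theta_i})_{i\geq0}$. It is bounded below by the integrable variable $x-K\sum_{t<t_l\leq T}(Q_{t_l}+c_3)$, and it is eventually equal to $L(Y^\alpha_T)$. Optional sampling at the rank of the event $\vartheta$ and Fatou's lemma give
\begin{equation}\label{chain}
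\hat v(t,y)\geq\E\big[\hat v(\vartheta,Y^\alpha_\vartheta)\big]\geq\E\big[L(Y^\alpha_T)\big].
\end{equation}

\smallskip
\noindent 3) \emph{The inequality $v\geq\hat v$.} Fix $\eps>0$. We build a strategy one period at a time. Suppose that it is defined up to time $s_0=t\vee t_k<t_{k+1}$, and write $Y$ for its state. By monotone convergence, choose $j$ with
\[
\E\big[V^k_j(s_0,Y_{s_0})\big]\geq\E\big[V^k(s_0,Y_{s_0})\big]-\eps .
\]
At each point of $\Pi_j\cap(s_0,t_{k+1})$, harvest if and only if $HV_j^k>V_j^k$ at the current state, and take the smallest maximizer in $HV^k_j$. At time $t_{k+1}$, order the smallest maximizer in $N^{k+1}V^{k+1}(t_{k+1})$. These rules are Borel, since the smallest maximizer over $[0,1]$ of a jointly continuous function is l.s.c.\ in the parameter. The number of interventions is bounded, so by \eqref{flow} all the states involved have moments of every order. In particular the strategy is admissible.

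By \eqref{scheme}, $\E[X_s+V^k_j(s,Y_s)]$ keeps the same value at $s_0$ and at the successive grid points before $t_{k+1}$. By the definition of $G_k$, this value equals $\E[\hat v(t_{k+1},Y_{t_{k+1}})]$. Therefore
\[
\E\big[\hat v(t_{k+1},Y_{t_{k+1}})\big]\geq\E\big[\hat v(s_0,Y_{s_0})\big]-\eps .
\]
Summing over the periods gives $v(t,y)\geq\E[L(Y_T)]\geq\hat v(t,y)-n\eps$.

\smallskip
Thus $v=\hat v$, and Theorem \ref{main} follows from Proposition \ref{pde}. The first inequality in \eqref{chain} is the first assertion of Theorem \ref{dpp}. The second inequality, applied to an $\eps$-optimal strategy in $\hat\Ac_{t,y}$, gives the other assertion.
\end{proof}

\end{document}
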